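# Worst-Case Miss Ratios of CLOCK(K) and Ran-CLOCK(K) under Independent References

Claude

*Autonomous unpublished manuscript*

## Abstract

CLOCK is usually presented as a cheap substitute for LRU, and CLOCK($K$), which keeps an access counter capped at $K$, as a refinement of it. Time-to-live (TTL) models of these policies treat objects separately, so they ignore the order in which the hand leaves the objects around the ring. We ask what this order can cost under the Independent Reference Model (IRM).

When a cache of size $C$ holds all but a rarely requested part of the catalog, we show that each rare request makes the hand perform one pass of bubble sort. The passes tend to put the most popular objects first in line for eviction. As a result, for every finite $K$, the worst-case ratio of the miss ratio of CLOCK($K$) to that of the best static cache is exactly $C+1$, as it is for FIFO. This value is approached on very skewed workloads, on which the ratio for LRU is at most $2+o(1)$. Random probing behaves differently. For fixed $K\ge1$, the worst-case ratio of Ran-CLOCK($K$) is $\Theta(C^{1/(K+1)})$, and so is its competitive ratio against an oblivious adversary. Finally, the miss ratio of CLOCK($K$) is not Schur-concave for any finite $K\ge1$ and $C\ge2$.

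## 1. Introduction

CLOCK and its counter-based variants [2] are widely used, but their stochastic analysis rests on approximations. Nicola, Dan and Dias [9] gave an early approximate model. Wang, Desnoyers and Van Houdt developed a TTL approximation for CLOCK($K$) [15] and a mean-field model for Ran-CLOCK($K$) [14], which probes slots at random. They report empirical evidence that CLOCK($K$) is Schur-concave under IRM, and they propose relating the two policies as $K\to\infty$ [15].

For other policies there are guarantees that hold for every popularity vector. Franaszek and Wagner [4] gave such bounds for LRU and FIFO, and Kumar et al. [8] recently showed that LRU is $O(\log^3 C)$-competitive on i.i.d. requests. On adversarial traces, no deterministic policy is better than $C$-competitive [12]; see [1] for CLOCK. RANDOM, which is Ran-CLOCK($0$), has competitive ratio $C$ [10], and randomized marking achieves $O(\log C)$ [3]. As LRU shows, adversarial lower bounds need not carry over to IRM. We know of no tight distribution-free bound for CLOCK($K$) under IRM, or for Ran-CLOCK($K$), when $K\ge1$.

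We obtain such bounds by studying the order of the ring. It is a textbook remark that CLOCK makes the same choice as FIFO when all access bits are set [11]. This accounts for one poor eviction. We show that the misses which follow it also rearrange the ring, and that under skewed popularity the new arrangement makes the next such episode long.

Table 1 summarizes the results, all of which concern the actual fixed-capacity algorithms. In particular, the polylogarithmic guarantee for LRU does not extend to CLOCK, and no finite counter width restores it. With random probing, each additional counter value lowers the exponent. Neither hand dominates the other.

| | Equal hot rates, $\varepsilon\to0$ | Geometric hot rates, $\varepsilon\to0$ | Worst case |
|---|---|---|---|
| CLOCK($K$) | $1+H_C$ | $\Theta(C)$ | $C+1$ |
| Ran-CLOCK($K$) | $\Theta(C^{1/(K+1)})$ | $\Theta(C^{1/(K+1)})$ | $\Theta(C^{1/(K+1)})$ |

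*Table 1: Miss ratio divided by the miss ratio $\varepsilon$ of the best static cache. The hot objects are the $C$ most popular. The cap $K\ge1$ and the geometric ratio $q<1$ are fixed, and $H_C=\sum_{j\le C}1/j$.*

These are relative comparisons, and our lower bounds use workloads with very small miss ratios. They are compatible with the small absolute errors reported in [15].

## 2. Preliminaries

The catalog is $\{1,\dots,M\}$, objects have unit size, and the cache has $C$ slots, where $2\le C<M$. The cache starts full. Throughout, $K$ is finite.

### 2.1 Cache Replacement Algorithms

In both policies, each cached object has a counter in $\{0,\dots,K\}$, and a hit increments the counter unless it equals $K$. A miss starts a sequence of *probes*. A probe that finds a positive counter decrements it. The first probe to find a zero counter evicts that object, and the requested object takes the slot with counter $0$.

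**CLOCK($K$).** A hand probes the slots in cyclic order. It advances after every probe, including the one that evicts. The *order* of the cache is the list $\sigma=(\sigma_1,\dots,\sigma_C)$ of its objects, starting with the next to be probed. CLOCK($0$) is FIFO.

**Ran-CLOCK($K$).** We take the probed slots to be independent and uniformly distributed.

### 2.2 Traffic Model

Under IRM, the objects are requested by independent Poisson processes with rates $\lambda_1\ge\dots\ge\lambda_M>0$ that sum to one. We call objects $1,\dots,C$ *hot* and the others *cold*, and we set

$$\varepsilon=\sum_{i>C}\lambda_i,\qquad \mu=\sum_{i\le C}\frac1{\lambda_i}.$$

Let $P_{\mathrm{miss}}$ be the long-run expected number of misses per unit time. Our bounds on it hold for every initial state.

A static cache holding the hot objects has miss ratio $\varepsilon$, and no online policy does better. We call $P_{\mathrm{miss}}/\varepsilon$ the *amplification* of a policy. Its *worst-case amplification* is the supremum over $M$ and $\boldsymbol\lambda$.

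The *rare-miss limit* is $\varepsilon\to0$ with $M$, $C$, $K$ and the ratios between the hot rates fixed. The cache is *saturated* if it holds the hot objects and all counters equal $K$.

## 3. Analysis of CLOCK(K)

We start with an upper bound that holds on every trace.

**Lemma 1.** *On a trace with $n$ cold requests, CLOCK($K$) has at most $(C+1)n+(K+1)C^2$ misses. At most $(K+1)C$ hot misses occur between consecutive cold requests.*

*Proof.* Give a cached cold object with counter $k$ and position $j$ in the order the weight $Ck+j\le(K+1)C$. Absent objects have weight zero. Every probe lowers the weight of every cached cold object by one. A cold request adds at most $C$ to the total weight. A hot miss can occur only while a cold object is cached, and it causes at least one probe. Both claims follow. ∎

### 3.1 Cascades and Bubble Sort

Let $\sigma$ list the hot objects, and let $T=(T_1,\dots,T_C)$ assign them distinct keys. A *bubble pass* considers $j=1,\dots,C-1$ in turn, and swaps the entries in positions $j$ and $j+1$ if the left one has the larger key. Denote the result by $B_T(\sigma)$.

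A *record* is an entry whose key exceeds all keys to its left. Let $\operatorname{rec}_T(\sigma)$ be the number of records. Suppose they occupy positions $1=j_1<\dots<j_m$, and put $j_{m+1}=C+1$. The pass moves the record in position $j_s$ to position $j_{s+1}-1$, and moves every other entry one place to the left [7, §5.2.2].

**Lemma 2.** *Let $K\ge1$. Suppose a cold request arrives at time $0$ to a saturated cache with order $\sigma$. Let $T_i$ be the time of the next request for hot object $i$, and suppose no further cold request arrives by time $\max_iT_i$. Then exactly $\operatorname{rec}_T(\sigma)$ hot misses occur by that time, and they leave the cache holding the hot objects in the order $B_T(\sigma)$.*

*Proof.* Number the slots so that slot $j$ holds $\sigma_j$. On the cold miss, the hand makes $K$ full turns and clears every counter. It then replaces $\sigma_1$ with the cold object.

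Suppose that $\sigma_{j_s}$ has just been evicted from slot $j_s$, that it has not been requested since time $0$, and that no later slot has been probed since the cold miss. This holds for $s=1$. Since $\sigma_{j_s}$ is the only absent hot object, the next miss occurs at time $T_{\sigma_{j_s}}$. At that time, a slot $j>j_s$ has a positive counter exactly when $T_{\sigma_j}<T_{\sigma_{j_s}}$.

If $s<m$, the hand therefore stops at slot $j_{s+1}$, where $\sigma_{j_s}$ replaces $\sigma_{j_{s+1}}$, and the induction continues. If $s=m$, the hand passes all later slots and evicts the cold object from slot $1$.

In the end each record has taken the slot of the next record, the last record is in slot $1$, and the hand is at slot $2$. Read from the hand, this order is $B_T(\sigma)$. ∎

We call this sequence of hot misses a *cascade*. Its course does not depend on $K$. Successive cascades use different keys, but they still erase the initial order.

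**Lemma 3.** *For any key vectors $T^1,\dots,T^{C-1}$, each with distinct entries, the list $\sigma^*=B_{T^{C-1}}\circ\dots\circ B_{T^1}(\sigma)$ does not depend on $\sigma$.*

*Proof.* Let $S_j(\sigma)$ be the set of the first $j$ entries. For $j<C$, the set $S_j(B_T(\sigma))$ is $S_{j+1}(\sigma)$ with its element of largest key removed. The set $S_C$ does not depend on $\sigma$. By induction, after $n$ passes none of $S_{C-n},\dots,S_C$ depends on $\sigma$. ∎

Now let $T,T^1,\dots,T^{C-1}$ be independent, each with independent exponential coordinates of rates $\lambda_1,\dots,\lambda_C$. By Lemma 3, $B_T(\sigma^*)$ has the same law as $\sigma^*$. Define the mean cascade length

$$r=\mathbb E\,\operatorname{rec}_T(\sigma^*).$$

It depends only on the ratios between the hot rates.

**Theorem 1.** *Under IRM, for every $K\ge1$, CLOCK($K$) satisfies*

$$\left|\frac{P_{\mathrm{miss}}}{\varepsilon}-(1+r)\right|\le (K+1)^2(C+1)^3\,\varepsilon\mu .\tag{1}$$

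*In particular, its amplification in the rare-miss limit is $1+r$, whatever the value of $K\ge1$.*

*Proof.* Cut time into intervals, each starting with a cold request. Give each interval an independent copy of the hot request processes, defined for all time but used only until the interval ends. Let $T^n$ be the vector of first request times in the $n$th copy.

Divide each copy into consecutive *epochs*, where an epoch ends once every hot object has been requested in it. An epoch has mean length at most $\mu$. Put $N=(K+1)(C+1)$, and call an interval *long* if it contains $N$ complete epochs. Its length is an independent exponential variable of rate $\varepsilon$, so it fails to be long with probability at most $\varepsilon N\mu$.

An epoch that starts with a cold object in the cache contains a hot miss. By Lemma 1, no cold object remains after $(K+1)C$ epochs of a long interval, and $K$ further epochs fill all counters. Thus every long interval ends with a saturated cache.

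Suppose intervals $n-C,\dots,n$ are all long. By Lemmas 2 and 3, interval $n$ contains exactly $1+\operatorname{rec}_{T^n}(\sigma^*)$ misses, where $\sigma^*$ is built from $T^{n-C+1},\dots,T^{n-1}$. This expression is defined whether or not the intervals are long, and its mean is $1+r$.

Both the expression and the true number of misses always lie in $[0,N]$. They differ with probability at most $(C+1)\varepsilon N\mu$, so their means differ by at most $(C+1)N^2\varepsilon\mu$. Intervals start at rate $\varepsilon$, which gives (1). ∎

### 3.2 Length of a Cascade

Popular objects tend to have small keys. The passes therefore move them toward the hand, and a list sorted in this way has many records.

**Proposition 1.** *The mean cascade length has the following properties.*

*(a) If the hot rates are equal, then $r=H_C$.*

*(b) For all hot rates, $r\ge C-2\sum_{i<j\le C}\lambda_j/(\lambda_i+\lambda_j)$.*

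*(c) Suppose $\lambda_{i+1}\le q\lambda_i$ for all $i<C$, where $q<1$. If the integer $L\ge0$ satisfies $q^{L+1}\le(1-q)/4$, then $r\ge C/(4L+2)$.*

*(d) For all hot rates, $r\le 2H_C\,(1+\log_2(\lambda_1/\lambda_C))$.*

*Proof.* (a) The keys are exchangeable and independent of $\sigma^*$, so position $j$ holds a record with probability $1/j$.

(b) A pass makes $C-\operatorname{rec}_T(\sigma^*)$ swaps. Each swap reverses the relative order of one pair, and no pair is swapped twice. Fix $i<j$. Since $B_T(\sigma^*)$ and $\sigma^*$ have the same law, the two directions of swapping this pair are equally likely. The swap that moves $i$ to the right of $j$ requires $T_i>T_j$. Hence

$$\Pr[i\text{ and }j\text{ are swapped}]\le\frac{2\lambda_j}{\lambda_i+\lambda_j}.\tag{2}$$

Summing over pairs gives (b).

(c) By (2), the expected number of swaps with $j-i>L$ is at most $2Cq^{L+1}/(1-q)\le C/2$. Every swap involves a record, and a given record takes part in at most $2L$ swaps with $j-i\le L$. Thus $C-r\le C/2+2Lr$.

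(d) Split the hot objects into at most $1+\log_2(\lambda_1/\lambda_C)$ classes, each with rates in an interval $[a,2a)$. A record of $\sigma^*$ is also a record of the sublist formed by its class. An object is a record of that sublist exactly when, just before its first request, it is the leftmost member not yet requested. Such requests occur at rate at most $2a$ until the whole class has been requested, which takes mean time at most $H_C/a$. Each class therefore contributes at most $2H_C$. ∎

Part (d) shows that cascades of linear mean length need an exponentially wide range of hot rates. For Zipf hot rates with a fixed exponent, $r=O(\log^2C)$.

### 3.3 Worst-Case Amplification

For comparison, we first bound the amplification of LRU.

**Lemma 4.** *Under IRM, the amplification of LRU is at most $2+(2\lambda_C+\varepsilon)\sum_{i<C}1/\lambda_i$.*

*Proof.* In steady state, the time $A_i$ since the last request for $i$ is exponential with rate $\lambda_i$ and is independent of the other request processes. Object $i$ is absent only if $C$ other objects were requested during that time.

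For $i=C$ this requires a cold request, which has probability at most $\varepsilon/\lambda_C$. For $i<C$ it requires either two cold requests, or one cold request and a request for object $C$. This has probability at most

$$\mathbb E\big[\varepsilon^2A_i^2/2+\varepsilon\lambda_CA_i^2\big]=\varepsilon(\varepsilon+2\lambda_C)/\lambda_i^2 .$$

Multiply by $\lambda_i$, sum over $i\le C$, and add $\varepsilon$ for the cold misses. ∎

**Theorem 2.** *Under IRM, the worst-case amplification of CLOCK($K$) is $C+1$ for every finite $K\ge0$. Moreover:*

*(a) For Zipf rates $\lambda_i\propto i^{-\theta}$ with $M$, $C$ and $K$ fixed, the amplification of CLOCK($K$) tends to $C+1$ as $\theta\to\infty$. That of LRU is at most $2+o(1)$.*

*(b) Let $K\ge1$, let the hot rates be geometric with ratio $q<1$, and let $L$ be as in Proposition 1(c). In the rare-miss limit, the amplification of CLOCK($K$) is at least $1+C/(4L+2)$. That of LRU is at most $2/(1-q)$.*

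*Proof.* Lemma 1 gives the upper bound $C+1$, so the first claim follows from (a).

As $\theta\to\infty$, we have $\lambda_j/\lambda_i\to0$ for all $i<j$, and hence $\varepsilon\mu\to0$. For $K\ge1$, the claim about CLOCK($K$) in (a) follows from (1) and Proposition 1(b). For $K=0$, argue as in Theorem 1. A long interval that follows a long interval contains exactly $C+1$ misses, because FIFO evicts the cold object on the $C$th miss after its insertion.

The claim about CLOCK($K$) in (b) follows from (1) and Proposition 1(c). Both claims about LRU follow from Lemma 4. ∎

## 4. Analysis of Ran-CLOCK(K)

Throughout this section, $K\ge1$. We generate the probes by giving each slot an independent Poisson process of rate one. These processes run in *probe time*, which advances only while a miss is being served. The probed slots are then independent and uniform, as required.

### 4.1 An Upper Bound for Every Trace

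**Theorem 3.** *Fix a finite trace. Let $f$ be the number of misses of an optimal offline demand-paging schedule with the same capacity and initial contents. The expected number of misses of Ran-CLOCK($K$) is at most*

$$c_K\,C^{1/(K+1)}f+K(K+2)C,\qquad\text{where } c_K=(K+1)\prod_{j=1}^{K}(j+8)^{1/j}.$$

Here $c_1=18$, and $\log c_K=O(\log^2K)$ as $K\to\infty$.

Let the offline schedule serve each request first, and let $U$ be the total probe time used on the trace. For $u<U$, let $t(u)$ be the index of the miss being served just after probe time $u$. Let $d(u)$ be the number of objects held at that moment by Ran-CLOCK($K$) but not by the offline cache. This is also the number held only by the offline cache. The requested object is one of the latter, so $d(u)\ge1$.

We first use a potential of the kind that is standard for RANDOM [10]. Sum the counter plus one over the objects held only by Ran-CLOCK($K$). This sum starts at zero. It increases only on offline misses, each time by at most $K+1$, and it drops by one whenever such an object is probed. Those probes occur at rate $d(u)$. With $F=(K+1)f$, we obtain

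$$\mathbb E\,U\le\mathbb E\int_0^Ud(u)\,du\le F.\tag{3}$$

Let $n_\ell(u)$ be the number of cached objects with counter at most $\ell$, and put

$$a_\ell=\mathbb E\int_0^Un_\ell(u)\,du .$$

This is the expected number of probes that find a counter of at most $\ell$. Thus $a_0$ is the expected number of misses, and $a_K\le CF$ by (3).

The next lemma links consecutive levels. The idea is that an object with a low counter is either requested soon or has a fair chance of being evicted and staying out, and (3) limits how many objects can stay out.

**Lemma 5.** *Let $0\le\ell<K$ and $0<\delta\le1$, and put $p=\Pr[\mathrm{Poisson}(\delta)\ge\ell+1]$. Then*

$$a_\ell\le\delta\,a_{\ell+1}+\frac{5F}{p}+(\ell+3)C .$$

*Proof.* Fix $u$ and suppose $u<U$. List the $n_\ell(u)$ objects with counter at most $\ell$ in decreasing order of their next request, starting with those never requested again. This list is determined by the trace and the probes up to time $u$.

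*Mark* a listed object if its slot's Poisson process has at least $\ell+1$ points in $(u,u+\delta]$. Given the past, the marks are independent and each has probability $p$. Let $X_m$ be the number of marks among the first $m$ objects, and set

$$Z(u)=\max_{0\le m\le n_\ell(u)}\,(pm/2-X_m).$$

Since $e^{p/2}(1-p+p/e)\le1$, the sequence $e^{pm/2-X_m}$ is a supermartingale. By the maximal inequality, $Z(u)\ge z$ has conditional probability at most $e^{-z}$. Hence $Z(u)$ has conditional mean at most one.

Now suppose $u+\delta<U$, and call the requests $t(u)+1,\dots,t(u+\delta)$ the *window*. Let $g(u)$ be the number of listed objects requested in the window, and let $h(u)$ be the number of offline misses in it. The other $m=n_\ell(u)-g(u)$ listed objects form an initial segment of the list. Every marked object in this segment has been evicted by time $u+\delta$ and has not returned.

The cache is always full, so at least $X_m$ objects are absent at time $u$ and cached at time $u+\delta$. Each of them was in the offline cache at time $u$ or was loaded into it during the window. Therefore $X_m\le d(u)+h(u)$. Since $pm/2\le X_m+Z(u)$, we get

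$$n_\ell(u)\le g(u)+\frac2p\big(d(u)+h(u)+Z(u)\big).\tag{4}$$

Integrate (4) over $0\le u<U-\delta$, and use $n_\ell\le C$ on the rest of $[0,U)$. A given request belongs to the window for a set of values of $u$ of measure at most $\delta$. Hence $\int h\le\delta f\le F/2$. Likewise $\int g\le\delta G$, where $G$ counts the requests that find their object absent or with counter at most $\ell$. By (3), the integrals of $d$ and $Z$ each have mean at most $F$. Consequently,

$$a_\ell\le\delta\,\mathbb E\,G+5F/p+C.$$

To bound $G$, sum $\min(k+1,\ell+2)$ over the counters $k$ of the cached objects. This sum lies in $[0,(\ell+2)C]$. Each request counted by $G$ raises it by one, because $\ell<K$. It falls only when a probe finds a counter of at most $\ell+1$, and then by one. So $\mathbb E\,G\le a_{\ell+1}+(\ell+2)C$, which proves the lemma. ∎

*Proof of Theorem 3.* Put $z_K=C^{1/(K+1)}$ and $b_K=0$. For $\ell<K$, put

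$$z_\ell=(\ell+9)^{1/(\ell+1)}z_{\ell+1},\qquad b_\ell=b_{\ell+1}+(\ell+3)C .$$

We show by downward induction that $a_\ell\le Fz_\ell^{\ell+1}+b_\ell$. For $\ell=K$ this is the bound $a_K\le CF$.

Let $\ell<K$ and write $z=z_{\ell+1}$. If $z\le\ell+2$, then $a_\ell\le a_{\ell+1}\le(\ell+2)Fz^{\ell+1}+b_{\ell+1}$, which suffices. Otherwise, apply Lemma 5 with $\delta=(\ell+2)/z$. Since $p\ge e^{-1}\delta^{\ell+1}/(\ell+1)!$,

$$\frac5p\le\frac{5e\,(\ell+1)!}{(\ell+2)^{\ell+1}}\,z^{\ell+1}\le 7z^{\ell+1}.$$

Thus $a_\ell\le(\ell+9)Fz^{\ell+1}+b_\ell=Fz_\ell^{\ell+1}+b_\ell$. The case $\ell=0$ is the theorem, because $b_0\le K(K+2)C$. ∎

### 4.2 A Matching Lower Bound under IRM

Let $r_K$ be the mean number of hot misses of Ran-CLOCK($K$) after a single cold request arrives to a saturated cache.

**Proposition 2.** *In the rare-miss limit, the amplification of Ran-CLOCK($K$) tends to $1+r_K$. For all hot rates,*

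$$\frac{C^{1/(K+1)}}{K+1}\le r_K\le1+\frac{C^3}{\sqrt{2\pi K}} .$$

*Proof.* We use the intervals and epochs of Theorem 1. Every miss makes a probe. Once each slot has been probed $K+1$ times after a cold request has been served, no cold object remains. The number of misses in an interval is therefore bounded by an integrable variable whose law depends only on $C$ and $K$. The same holds for the number of epochs needed to reach saturation. Hence an interval ends saturated with probability tending to one, uniformly in its initial state. The first claim follows by uniform integrability.

The lower bound is a generalized birthday estimate [6]. The cold object has counter zero. A hot miss evicts it only if its slot is probed before any other slot is probed $K+1$ times. Whatever the past, this has probability at most

$$\beta=\int_0^\infty e^{-u}\,\Pr[\mathrm{Poisson}(u)\le K]^{C-1}\,du ,$$

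so $r_K\ge1/\beta$. Put $y=1-e^{-u/(K+1)}$. Splitting $[0,u]$ into $K+1$ equal parts shows that $\Pr[\mathrm{Poisson}(u)>K]\ge y^{K+1}$. Since $(1-y)^K\le1-y^{K+1}$,

$$\beta\le(K+1)\int_0^1(1-y)^K(1-y^{K+1})^{C-1}dy\le(K+1)\int_0^\infty e^{-Cy^{K+1}}dy\le\frac{K+1}{C^{1/(K+1)}} .$$

For the upper bound, let $\Gamma_s$ and $\Gamma_s+E_s$ be the times of probes $K+1$ and $K+2$ of slot $s$, counted from the cold request. The cold object enters the slot $s$ with the smallest $\Gamma_s$ and leaves at time $\Gamma_s+E_s$. No eviction occurs in another slot $s'$ before $\Gamma_{s'}$. A second hot miss therefore requires $\Gamma_s<\Gamma_{s'}<\Gamma_s+E_s$ for some $s\ne s'$.

The density of $\Gamma_{s'}$ is at most $K^Ke^{-K}/K!\le1/\sqrt{2\pi K}$, so this event has probability at most $C^2/\sqrt{2\pi K}$. Each later hot miss evicts the cold object with probability at least $1/C$, which gives the bound. ∎

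**Corollary 1.** *For $K\ge1$, the worst-case amplification of Ran-CLOCK($K$) under IRM lies between $C^{1/(K+1)}/(K+1)$ and $2c_KC^{1/(K+1)}$. For fixed $K$, its competitive ratio against an oblivious adversary is $\Theta(C^{1/(K+1)})$.*

*Proof.* Consider the schedule that evicts a cold object when one is cached, and evicts object $C$ otherwise. On a trace with $n$ cold requests, it has at most $2n+C$ misses. A $\rho$-competitive policy therefore has amplification at most $2\rho$. Now apply Theorem 3 and Proposition 2. ∎

Proposition 2 also limits how the two policies can be related as $K\to\infty$. With $C$ fixed, the rare-miss amplification of Ran-CLOCK($K$) tends to $2$, while that of CLOCK($K$) stays at $1+r$. By Proposition 1(b), the latter can be arbitrarily close to $C+1$. The ratio of their miss ratios thus cannot tend to one uniformly in $\boldsymbol\lambda$.

## 5. Schur-Concavity under IRM

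**Definition 1.** A probability vector $\boldsymbol\lambda'$ *majorizes* $\boldsymbol\lambda$ if, for every $j$, the sum of its $j$ largest entries is at least the corresponding sum for $\boldsymbol\lambda$. The miss ratio is *Schur-concave* if this always implies $P_{\mathrm{miss}}(\boldsymbol\lambda')\le P_{\mathrm{miss}}(\boldsymbol\lambda)$.

FIFO has this property, by [13] with the sign correction given in [15]. LRU does not have it in general [5]. The evidence for CLOCK($K$) in [15] comes from varying a Zipf exponent, which also lowers the cold rate. Adding skew among the hot objects alone can have the opposite effect.

**Proposition 3.** *Let $K\ge1$ be finite and $M>C\ge2$. For every $\gamma<(C+1)/(1+H_C)$, there are popularity vectors $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ such that $\boldsymbol\lambda'$ majorizes $\boldsymbol\lambda$ and CLOCK($K$) satisfies*

$$P_{\mathrm{miss}}(\boldsymbol\lambda')>\gamma\,P_{\mathrm{miss}}(\boldsymbol\lambda).$$

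*Since $H_C<C$, the miss ratio of CLOCK($K$) is not Schur-concave.*

*Proof.* Give the two vectors the same cold rates. Let the hot rates be equal in $\boldsymbol\lambda$ and geometric with ratio $q$ in $\boldsymbol\lambda'$. Then $\boldsymbol\lambda'$ majorizes $\boldsymbol\lambda$. By Theorem 1 and Proposition 1(a), the ratio of the miss ratios tends to $(1+r')/(1+H_C)$ as $\varepsilon\to0$, where $r'$ is the mean cascade length for $\boldsymbol\lambda'$. By Proposition 1(b), $r'\to C$ as $q\to0$. ∎

The smallest case is explicit. Let $C=2$, and let the hot rates be in proportion $a:(1-a)$. One pass sorts the two objects by their keys, and the next cascade has two misses exactly when the new keys fall in the same order. The rare-miss amplification is therefore

$$2+a^2+(1-a)^2 ,$$

which increases strictly as $a$ moves away from $1/2$.

## 6. Conclusion

When cold requests are rare, the hand of CLOCK($K$) bubble-sorts its ring by the times at which objects are first requested again. For every finite $K$, its worst case under IRM is that of FIFO. For fixed $K\ge1$, random probing lowers the worst case to $\Theta(C^{1/(K+1)})$, both under IRM and on arbitrary traces.

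Two questions remain open. Theorem 2(b) needs a gap between the hot and cold rates, and we do not know whether linear amplification persists when one fixed geometric ratio governs the whole catalog. Our bounds for Ran-CLOCK($K$) match in $C$, but not in their dependence on $K$.
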